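# Learning Gaussian Bayesian Networks with Unequal Noise Variances: A Sharp Threshold for Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian Bayesian networks can be learned in polynomial time, without faithfulness, when their noise variances are equal. We determine how unequal the variances may be. Suppose that all edge weights have absolute value at least $b$ and all noise variances are within a factor $\rho$ of each other. Earlier conditional-variance criteria guarantee recovery when $\rho<1+b^2$. We show that the threshold is $\rho(1-b^2)=1$. Below it, the directed acyclic graph (DAG) is identifiable, and an algorithm that knows neither $b$ nor $\rho$ recovers it from the covariance matrix in cubic time. In particular, when $b\ge1$ the variances may be arbitrary. For fixed margins and conditioning, $O(k\log p)$ samples suffice, where $p$ is the number of variables and $k$ bounds the Markov blanket sizes. At every point above the threshold, unless NP = RP, no polynomial-time algorithm finds even a DAG of in-degree $p^{c}$ within Kullback–Leibler divergence $p^{1-\varepsilon}$ of the truth. This holds for well-conditioned networks of constant degree, with the exact covariance matrix as input.

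## 1 Introduction

**Motivation.** Ghoshal and Honorio [11] gave a polynomial-time algorithm for learning sparse Gaussian Bayesian networks (GBNs) with equal noise variances. It repeatedly finds a vertex without children and removes it. They observed experimentally that it tolerates slightly unequal variances, and closed by suggesting an extension to non-identifiable networks.

Since exact equality of variances is rarely credible, one wants to know how far it can be relaxed. Some trade-off with the edge weights is unavoidable, because reversing a weak edge barely changes the variances. The natural parameters are therefore the smallest absolute weight $b$ and the variance ratio $\rho$. For which pairs $(b,\rho)$ is efficient learning possible? Where identifiability fails, can one still find some sparse network that fits the distribution?

**Contribution.** We answer both questions, apart from the complexity exactly on the boundary curve.

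| Regime | Result |
|---|---|
| $\rho(1-b^2)<1$ | The DAG is identifiable and is recovered in polynomial time (Theorems 1 and 2). |
| $\rho(1-b^2)\ge1$ | Even the skeleton is not identifiable (Proposition 1). |
| $\rho(1-b^2)>1$ | It is NP-hard, under randomized reductions, to find any moderately sparse DAG that roughly fits (Theorem 3). |

The algorithm changes the one in [11] by a single factor. Let $\Omega$ be the precision matrix, and let $\theta_{ij}$ be the coefficient of $X_j$ when $X_i$ is regressed on all other variables. At the population level, [11] removes a vertex minimizing $\Omega_{ii}$. We remove a vertex minimizing
$$r_i=\max_{j:\ \theta_{ij}\ne0}\ \Omega_{ii}\,(1-\theta_{ij}^2).$$
For $b=0.9$, this raises the tolerated variance ratio from $1.81$ to $5.26$. For $b\ge1$, it removes the restriction on the variances altogether. The hardness theorem shows that no efficient method goes further, even if it gives up on the true DAG and uses polynomially many parents per vertex.

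## 2 Related Work

Peters and Bühlmann [19] proved identifiability under equal variances, and Loh and Bühlmann [16] treated variances known up to a common factor. After [11], Ghoshal and Honorio [12] dropped the faithfulness-type assumption and allowed unequal variances whenever terminal vertices have the smallest diagonal precision entries. Chen, Drton and Wang [3] studied top-down and bottom-up ordering by conditional variances. Park and Kim [18] and Park [17] gave conditions for such orderings under unequal variances. Sample complexity and running time were sharpened by Gao, Tai and Aragam [10], Daskalakis, Kandiros and Yao [7], and Shin et al. [20].

In terms of $b$ and $\rho$, these ordering rules are guaranteed to work when $\rho<1+b^2$. Proposition 2 in Appendix B shows that both the top-down and the bottom-up rule can fail beyond that point. For two variables, the inequality $\sigma_2^2>(1-B_{21}^2)\sigma_1^2$ says that the child has the larger marginal variance, as noted in [18]. With more variables, path cancellation invalidates this comparison, and our extension does not use marginal variances. On the negative side, [7] gives indistinguishable DAGs that are not Markov equivalent and have variance ratio $1+O(b)$.

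Chickering [4] proved that score maximization is NP-hard, and Dasgupta [6] proved hardness of approximation for polytrees. Chickering, Heckerman and Meek [5] showed that finding a smallest discrete network remains hard with unlimited data. Bhattacharyya et al. [1] extended this to the case where a small network is promised to exist. The idea of encoding a choice by several representations of one distribution comes from [5]. The results of [1, 5] concern exact representation within an exact parameter budget. Ours allows a polynomial loss in degree and nearly linear divergence, and it meets an algorithmic threshold.

Under strong faithfulness, the PC algorithm learns the equivalence class of a bounded-degree GBN with arbitrary variances [14]. Like [3, 7, 12], we assume no form of faithfulness.

## 3 Preliminaries

A GBN on a DAG $\mathsf G$ with vertex set $[p]$ is given by
$$X=BX+N,$$
where $B_{ij}\ne0$ exactly when $j\to i$ is an edge, and the $N_i\sim\mathcal N(0,\sigma_i^2)$ are independent with $\sigma_i>0$. We write $\mathcal P$ for the law of $X$, $\Sigma$ for its covariance, and $\pi(i)$ for the parents of $i$. Then
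$$\Omega=\Sigma^{-1}=(I-B)^{\top}\operatorname{diag}(\sigma_i^{-2})(I-B).\tag{1}$$
A vertex is *terminal* if it has no children. The *Markov blanket* of a vertex consists of its parents, its children and their other parents. The integer $k\in[p]$ is an upper bound on the blanket sizes.

A set $T$ is *ancestral* if it contains the parents of its members. In that case $X_T$ is a GBN on the induced subgraph $\mathsf G[T]$ with unchanged parameters. For $i,j\in T$ with $i\ne j$, put
$$\Omega^T=(\Sigma_{TT})^{-1},\qquad \omega_i=\Omega^T_{ii},\qquad\theta_{ij}=-\Omega^T_{ij}/\omega_i .$$
The regression of $X_i$ on $X_{T\setminus i}$ has coefficients $\theta_{ij}$, at most $k$ of them nonzero, and residual variance $1/\omega_i$.

Let $\mathcal G(b,\rho)$ be the class of GBNs with $|B_{ij}|\ge b$ on every edge and $\sigma_{\max}^2\le\rho\,\sigma_{\min}^2$. For any DAG $\mathsf G'$, let $\mathrm{KL}(\mathcal P\|\mathsf G')$ be the minimum of $\mathrm{KL}(\mathcal P\|\mathcal Q)$ over all $\mathcal Q$ that factorize according to $\mathsf G'$. The minimizer is the Gaussian obtained by multiplying the conditionals of $\mathcal P$ given the parent sets $\pi'(i)$ of $\mathsf G'$. Hence
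$$\mathrm{KL}(\mathcal P\|\mathsf G')=\frac12\log\frac{\prod_i\operatorname{Var}(X_i\mid X_{\pi'(i)})}{\det\Sigma}.\tag{2}$$

### 3.1 Assumptions

The positive results use one structural assumption.

**Assumption 1.** There is $\gamma\in(0,1]$ such that, for every edge $j\to i$ and every proper ancestor $a$ of $i$,
$$(1-B_{ij}^2)\,\sigma_a^2\le(1-\gamma)\,\sigma_i^2 .$$

The assumption passes to ancestral subgraphs. It holds in each of the following cases.

- The variances are equal, or nondecreasing along edges, and the weights are arbitrary.
- All weights have absolute value at least 1, and the variances are arbitrary. Here $\gamma=1$.
- The GBN lies in $\mathcal G(b,\rho)$ with $b<1$ and $\rho(1-b^2)<1$. Here $\gamma=1-\rho(1-b^2)$.

Like equal variance, the assumption depends on the units of the variables. It is not implied by the conditions of [12, 17, 18], and we do not claim that it covers every individual network satisfying them.

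## 4 Results

We first read two regressions off (1). All proofs are in Appendix A.

**Lemma 1.** Let $T$ be ancestral and $i\in T$.

(a) If $i$ is terminal in $\mathsf G[T]$, then $\omega_i=\sigma_i^{-2}$ and $\theta_{ij}=B_{ij}$ for all $j$.

(b) Otherwise, let $c$ be the last child of $i$ in a topological order of $\mathsf G[T]$. Then
$$\omega_i\ge\frac1{\sigma_i^2}+\frac{B_{ci}^2}{\sigma_c^2},\qquad\theta_{ic}=\frac{B_{ci}}{\sigma_c^2\,\omega_i}\ne0 .$$

The coefficient of the last child cannot cancel, whatever the other weights are. The next lemma shows that it is too small for $i$ to pass as a terminal vertex. Define
$$r_i=\max\{\omega_i(1-\theta_{ij}^2):\ j\in T\setminus i,\ \theta_{ij}\ne0\},\qquad\max\varnothing=-\infty .$$

**Lemma 2.** Under Assumption 1, let $T$ be ancestral and let $i$ be non-terminal in $\mathsf G[T]$. Let $c$ be its last child and $t$ any terminal descendant of $i$ in $\mathsf G[T]$. Then
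$$r_t\le\frac{1-\gamma}{\sigma_i^2}<\frac1{\sigma_i^2}<\omega_i(1-\theta_{ic}^2)\le r_i .$$
In particular, every minimizer of $r$ is terminal.

**Theorem 1 (Identifiability).** Two GBNs that satisfy Assumption 1, possibly with different margins, and have the same covariance matrix have the same DAG, weights and variances. These can be computed from $\Sigma$ alone in $O(p^3)$ arithmetic operations.

The proof uses only second moments, so it also covers non-Gaussian linear models with uncorrelated noise.

### 4.1 Estimating regression coefficients

Let $\widehat\Sigma$ be the empirical second-moment matrix of $n$ independent samples. For $\theta$ supported on $T\setminus i$, put $\mathcal L_i(\theta)=(e_i-\theta)^\top\widehat\Sigma(e_i-\theta)$. We use either of two standard estimators.

- *Least squares:* $\widehat\theta_i$ minimizes $\mathcal L_i$ over vectors with at most $k$ nonzero entries. For $k=p$ this is ordinary least squares.
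- *Lasso:* $\widehat\theta_i$ minimizes $\mathcal L_i(\theta)+\lambda_n\|\theta\|_1$.

In both cases $\widehat\omega_i=1/\mathcal L_i(\widehat\theta_i)$. Put $M=\sigma_{\max}^2\max_i\Omega_{ii}\ge1$. This quantity is controlled by the variance ratio and the outgoing weights of single vertices. It can stay bounded while the condition number of $\Sigma$ grows exponentially.

**Lemma 3.** Let $\alpha,\delta\in(0,1)$, and let $C$ be a sufficiently large absolute constant. Suppose that
$$n\ge C\,\Psi\,\alpha^{-2}\big(k\log(ep/k)+\log(1/\delta)\big),\tag{3}$$
where either

(a) least squares is used and $\Psi=M$; or

(b) the Lasso is used, $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, $\lambda_n=\alpha/(25\kappa^2\sqrt{k+1})$, and $\Psi=\kappa^8$.

Then with probability at least $1-\delta$, simultaneously for all ancestral $T$ and all $i\in T$,
$$\|\widehat\theta_i-\theta_i\|_\infty\le\alpha,\qquad|\widehat\omega_i/\omega_i-1|\le\alpha .$$

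### 4.2 The algorithm

**Algorithm 1.** *Input:* the samples and a threshold $\alpha$.

1. Set $T=[p]$ and $\widehat B=0$.
2. For each $i\in T$, compute $\widehat\theta_i$ and $\widehat\omega_i$ on $T$. Put $\widehat S_i=\{j:|\widehat\theta_{ij}|>\alpha\}$ and $\widehat r_i=\max_{j\in\widehat S_i}\widehat\omega_i(1-\widehat\theta_{ij}^2)$.
3. Choose $i$ minimizing $\widehat r_i$. Set $\widehat B_{ij}=\widehat\theta_{ij}$ for $j\in\widehat S_i$, and delete $i$ from $T$.
4. If $T\neq\varnothing$, return to step 2. Otherwise output $\widehat B$ and its support graph $\widehat{\mathsf G}$.

**Theorem 2 (Recovery).** Suppose that Assumption 1 holds and all edge weights have absolute value at least $b$. Let $0<\alpha\le\min(b,\gamma)/(15M)$, and choose the estimator and $n$ as in Lemma 3. Then with probability at least $1-\delta$,
$$\widehat{\mathsf G}=\mathsf G\qquad\text{and}\qquad\max_{i,j}|\widehat B_{ij}-B_{ij}|\le\alpha .$$

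With the Lasso, the running time is polynomial for every $k$. With ordinary least squares, it is polynomial and $O(Mp/\alpha^2)$ samples suffice at constant confidence, with no bound on degrees or on the condition number.

**Remark 1.** For fixed $b<1$, $k$ and $M$, the sample size grows like $\gamma^{-2}\log p$ near the threshold, and this is necessary. Take $p/2$ disjoint edges of weight $b$, with parent noise variance $(1-\gamma)/(1-b^2)$ and child noise variance 1. Exchanging the two vertices of one edge changes one well-conditioned $2\times2$ block of $\Omega$ by $O(\gamma)$. The $p/2$ resulting models have pairwise divergence $O_b(\gamma^2)$, so Fano's inequality gives the claim.

### 4.3 Beyond the threshold

**Proposition 1.** If $\rho(1-b^2)\ge1$, then $\mathcal G(b,\rho)$ contains two GBNs on four vertices with the same distribution and different skeletons.

This leaves open whether some sparse DAG can be found efficiently. We rule that out by a reduction from 3-SAT with each variable in at most four clauses, which is NP-complete [21].

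The reduction has three ingredients. *Gadgets* have several sparse representations, one for each choice. *Links* make it costly to order one group of nodes before another. *Masks* turn weak edge weights into strong ones without changing any noise variance, which is what lets the reduction reach the threshold.

**Constants.** Fix $0<b<1$ and $\rho>1/(1-b^2)$. Choose a rational $\tau\in(b,1)$ with $V:=1/(1-\tau^2)<\rho$. Then choose a rational $w\in(0,1)$ so small that
$$\lambda:=1+12w^2/V\quad\text{satisfies}\quad V\lambda\le\rho,\qquad\tau/\lambda\ge b .$$
Put $\beta=10^{-4}$ and $\Delta=64/\beta^2$. Let $\varphi$ be a formula with $|\varphi|$ variables and clauses in total, and let $m\ge|\varphi|^8$ be even. From now on, implied constants may depend on $b$ and $\rho$ but not on $\varphi$ or $m$.

**Gadgets.** Each variable and each clause has its own gadget. A gadget is built on a 6-regular bipartite multigraph with $m$ vertices on each side. The edges form six groups of size $m$, and each group is attached to the two sides by two independent uniformly random bijections.

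For an edge $e$ with left end $a$ and right end $a'$, define $(Fh)_{e,\pm}=h_a\pm h_{a'}$. Then $F^\top F=12I$. Write $s$ for an index $(e,\pm)$, and $N(v)$ for a fresh centered Gaussian of variance $v$. The *forward equations* are
$$h_a=N(V),\quad u_s=N(V),\quad z_s=\tau u_s+w(Fh)_s+N(1),\quad f_a=\tau h_a+N(1).\tag{4}$$
Put $H=(h,u)$ and $Y=(z,f)$. Since $\tau^2V+1=V$, we have $z\mid h\sim\mathcal N(wFh,VI)$. The precision of $h$ given $Y$ is therefore $(1/V+\tau^2+12w^2/V)I=\lambda I$. So the law of $H$ given $Y$ is described by the *backward equations*
$$h_a=\lambda^{-1}\Big(\tau f_a+\frac wV(F^\top z)_a\Big)+N(1/\lambda),\qquad u_s=\tau\big(z_s-w(Fh)_s\big)+N(1).\tag{5}$$

The gadget consists of $Y$, of *copies* $H^1,\dots,H^q$ drawn independently from (5) given $Y$, and of a *clock* made of $m$ independent standard Gaussians. A variable gadget has $q=2$ copies, one for each of its two literals. A clause gadget has $q=3$ copies, one for each literal of the clause. By symmetry, any one copy can be generated together with $Y$ by (4), and the others afterwards by (5).

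Gadgets are independent. Let $\zeta$ be the vector of all their coordinates, which we call *nodes*. The nodes of a gadget split into at most 57 *columns* of size $m$. The clock is one column. The others are determined by letter, copy, and either side (for $h,f$) or group and sign (for $u,z$). Thus $m\le p\le57|\varphi|m$. We write $z^+$ and $z^-$ for the two signs of $z$.

**Arcs.** In every gadget, whenever $a$ is an end of $e$, add the *mask* arcs $h_a^i\to u^i_{e,\pm}$ for all $i$, and $z_{e,\pm}\to f_a$.

A *link* from one column to another is a union of $\Delta$ independent uniformly random perfect matchings, directed from the first column to the second. Add the following links.

- **(L1)** In every gadget, link each $z^-$ column to the clock, and link the clock to each $z^+$ column and each $f$ column.
- **(L2)** Whenever a literal of a variable $x$ occurs in a clause $C$, link every column of that literal's copy in the gadget of $x$ to every column of its copy in the gadget of $C$. Also link the clock of $C$ to the clock of $x$.

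Let $W_{ij}$ count the arcs $j\to i$. The arcs have bounded degree, and directed paths have at most four arcs. For a large integer constant $L$, define $\mathcal P_\varphi$ as the law of
$$X=LWX+\zeta.\tag{6}$$
Its covariance matrix is rational and computable in polynomial time.

**Lemma 4.** There are constants $L,k,\kappa$ such that, for every choice of the random bijections and matchings, $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Moreover, if $\varphi$ is satisfiable, then $\mathcal P_\varphi$ is the law of a GBN in $\mathcal G(b,\rho)$ with Markov blankets of size at most $k$.

To analyze unsatisfiable formulas, group the nodes into *sites*. There is one site for each gadget vertex, holding its $h$ and $f$ nodes; one for each gadget edge, holding its $u$ and $z$ nodes; and one for each clock node. The *site multigraph* joins each gadget edge to its two ends, and has one further edge for each link arc. Its degrees are bounded by an absolute constant $k_0$.

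**Lemma 5.** There is $R=\Theta(\log m)$ such that the following hold with probability $1-o(1)$.

(a) In each link, any two subsets of the respective columns, both of size at least $\beta m/2$, are joined by at least $8m$ arcs.

(b) All but $\sqrt m$ sites are *tree-like*, meaning that their ball of radius $R$ induces a tree.

Given a set $T$ of nodes, call a column *nearly full* if fewer than $\beta m$ of its nodes lie outside $T$, and *nearly empty* if fewer than $\beta m$ lie in $T$. Call $T$ *obstructed* if one of the following holds.

- **(O1)** Some link goes from a column that is not nearly full to a column that is not nearly empty.
- **(O2)** In some gadget, the $z^-$ columns are nearly full and the $z^+$ and $f$ columns are nearly empty. In addition, all columns of all copies are nearly empty if it is a clause gadget, or nearly full if it is a variable gadget.

**Lemma 6.** If $\varphi$ is unsatisfiable, every ordering of the nodes has an obstructed prefix.

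An obstructed set has a dense precision matrix, up to a sparse change of coordinates.

**Lemma 7.** There are constants $c_0,\nu_0>0$ with the following property. Assume the conclusions of Lemma 5, let $m$ be large, and let $1\le\ell\le\nu_0\log_2m$ be an integer. For every obstructed $T$ there is an invertible matrix $J$ such that:

(a) $J^{-1}$ has $O(1)$ nonzero entries per row;

(b) $K=\operatorname{Cov}(JX_T)$ has spectrum in $[1/\kappa,\kappa]$;

(c) at least $2^\ell m/\Delta$ ordered pairs $(i,j)$, at site distance at most $2\ell$, satisfy $|(K^{-1})_{ij}|\ge c_0^{\ell}$.

**Theorem 3 (Hardness).** Let $b>0$, $\rho(1-b^2)>1$ and $\varepsilon\in(0,1)$. There are constants $k,\kappa$ and $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm solves the following problem with probability at least $2/3$.

*Input:* the rational covariance matrix of a GBN in $\mathcal G(b,\rho)$ with Markov blankets of size at most $k$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

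*Output:* a DAG $\mathsf G'$ with maximum in-degree at most $p^c$ and $\mathrm{KL}(\mathcal P\|\mathsf G')\le p^{1-\varepsilon}$.

Samples can be simulated from $\Sigma$ to any polynomial number of bits, so the theorem also applies to learning from samples. No constraint is placed on the parameters fitted to $\mathsf G'$. For comparison, the true DAG has constant degree and divergence zero, while the empty DAG has divergence $O(p)$.

**Concluding remarks.** For the classes $\mathcal G(b,\rho)$, identifiability and efficient learnability end at the same curve. An extension past that curve, of the kind suggested in [11], therefore needs assumptions other than sparsity and conditioning. On the curve itself we prove only non-identifiability, and the complexity of finding a sparse DAG there remains open. We have not optimized the constants in Theorem 3 or the dependence on $M$ and $\kappa$ in Theorem 2.

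## Appendix A. Detailed Proofs

**Proof of Lemma 1.** Applying (1) to $\mathsf G[T]$ gives, for $j\neq i$,
$$\omega_i=\frac1{\sigma_i^2}+\sum_{l\in T}\frac{B_{li}^2}{\sigma_l^2},\qquad\Omega^T_{ij}=-\frac{B_{ij}}{\sigma_i^2}-\frac{B_{ji}}{\sigma_j^2}+\sum_{l\in T}\frac{B_{li}B_{lj}}{\sigma_l^2}.$$
If $i$ is terminal, all $B_{li}$ with $l\in T$ vanish, which gives (a). For (b), acyclicity gives $B_{ic}=0$. Also $i$ and $c$ have no common child in $T$, since it would be a child of $i$ later than $c$. Thus $\Omega^T_{ic}=-B_{ci}/\sigma_c^2$. ∎

**Proof of Lemma 2.** The vertex $i$ is a proper ancestor of $t$. By Lemma 1(a) and Assumption 1,
$$r_t=\max_{j\in\pi(t)}\frac{1-B_{tj}^2}{\sigma_t^2}\le\frac{1-\gamma}{\sigma_i^2}.$$
Next apply Assumption 1 to the edge $i\to c$ and the ancestor $i$. It gives $1/\sigma_i^2>(1-B_{ci}^2)/\sigma_c^2$, so Lemma 1(b) implies $\sigma_c^2\omega_i>1$. Consequently
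$$\omega_i(1-\theta_{ic}^2)=\omega_i-\frac{B_{ci}^2}{\sigma_c^2}\cdot\frac1{\sigma_c^2\omega_i}>\omega_i-\frac{B_{ci}^2}{\sigma_c^2}\ge\frac1{\sigma_i^2}.$$
Since $\theta_{ic}\ne0$, the left side is at most $r_i$. ∎

**Proof of Theorem 1.** Start from $T=[p]$ and repeatedly delete the minimizer of $r$ with the smallest label. By Lemma 2 it is terminal, so $T$ stays ancestral. By Lemma 1(a), its regression gives its parents, weights and noise variance. The procedure depends only on $\Sigma$, which proves uniqueness. After one matrix inversion, each deletion is a rank-one Schur complement update costing $O(p^2)$ operations. ∎

**Proof of Lemma 3.** Write $E=\widehat\Sigma-\Sigma$ and $\|x\|_\Sigma^2=x^\top\Sigma x$. We use Gaussian covariance concentration [22, Theorem 4.6.1] with a union bound over supports. It states that if $\eta\in(0,1)$ and $n\ge C'\eta^{-2}(k\log(ep/k)+\log(1/\delta))$, then with probability at least $1-\delta$,
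$$|x^\top Ey|\le\eta\|x\|_\Sigma\|y\|_\Sigma\quad\text{whenever }|\operatorname{supp}x\cup\operatorname{supp}y|\le2k+2.\tag{7}$$
The rest of the argument is deterministic, so it holds for all $T$ and $i$ at once. Put $v=e_i-\theta_i$, $\widehat v=e_i-\widehat\theta_i$ and $d=\widehat v-v$. The normal equations give $v^\top\Sigma d=0$ and $\|v\|_\Sigma^2=1/\omega_i$.

(a) Take $\eta=\alpha/(4\sqrt M)$. Optimality of $\widehat\theta_i$ and (7) give
$$(1-\eta)\|d\|_\Sigma^2\le d^\top\widehat\Sigma d\le-2v^\top Ed\le2\eta\|v\|_\Sigma\|d\|_\Sigma .$$
Hence $|d_j|\le\sqrt{\omega_j}\,\|d\|_\Sigma\le4\eta\sqrt{\omega_j/\omega_i}\le\alpha$, because all $\omega_j$ lie in $[\sigma_{\max}^{-2},M\sigma_{\max}^{-2}]$. Also
$$(1-\eta)/\omega_i\le\widehat v^\top\widehat\Sigma\widehat v\le v^\top\widehat\Sigma v\le(1+\eta)/\omega_i,$$
so $|\widehat\omega_i/\omega_i-1|\le2\eta\le\alpha$.

(b) We follow the usual cone argument for the Lasso [2]. Put $s=k+1$ and $\eta_1=\alpha/(200\kappa^3)$, so that $\lambda_n=8\eta_1\kappa/\sqrt s$. Use (7) with $\eta=\eta_1/\kappa$.

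Let $\|x\|_\circ=\|x\|_2+\|x\|_1/\sqrt s$. Sorting the coordinates of $x$ by magnitude splits it into $s$-sparse blocks whose Euclidean norms sum to at most $\|x\|_\circ$ (see [9]). Therefore
$$|x^\top Ey|\le\eta_1\|x\|_\circ\|y\|_\circ\quad\text{for all }x,y.$$
We have $\|v\|_2^2\le\kappa/\omega_i\le\kappa^2$, and so $\|v\|_\circ\le2\kappa$. With $S=\operatorname{supp}\theta_i$, optimality gives
$$0\le d^\top\widehat\Sigma d\le4\eta_1\kappa\|d\|_\circ+\lambda_n(\|d_S\|_1-\|d_{S^c}\|_1)\le\frac{\lambda_n}2\big(4\sqrt s\|d\|_2-\|d_{S^c}\|_1\big).$$
Thus $\|d\|_\circ\le6\|d\|_2$, and
$$d^\top\widehat\Sigma d\ge(\kappa^{-1}-36\eta_1)\|d\|_2^2\ge\|d\|_2^2/(2\kappa).$$
Combining the last two displays yields $\|d\|_2\le4\kappa\lambda_n\sqrt s\le\alpha/(6\kappa)$. Finally $\|\widehat v\|_\circ\le3\kappa$, so
$$|\omega_i/\widehat\omega_i-1|=\omega_i\,|d^\top\Sigma d+\widehat v^\top E\widehat v|\le\alpha^2/36+9\kappa^3\eta_1\le\alpha/2 .$$
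This implies $|\widehat\omega_i/\omega_i-1|\le\alpha$. ∎

**Proof of Theorem 2.** Work on the event of Lemma 3, and suppose inductively that $T$ is ancestral. Put $\bar\omega=M/\sigma_{\max}^2$. Positive definiteness gives $\omega_i\theta_{ij}^2\le\omega_j$. So each of $\omega_i$, $\omega_i|\theta_{ij}|$ and $\omega_i\theta_{ij}^2$ is at most $\bar\omega$, and
$$|\widehat\omega_i(1-\widehat\theta_{ij}^2)-\omega_i(1-\theta_{ij}^2)|\le\alpha\bar\omega+2\omega_i\alpha(2|\theta_{ij}|+\alpha)\le7\alpha\bar\omega .$$
If $t$ is terminal, then $\widehat S_t=\pi(t)$, because $b>2\alpha$. If $i$ is non-terminal with last child $c$, then $|\theta_{ic}|\ge b/M>2\alpha$, so $c\in\widehat S_i$. For a terminal descendant $t$ of $i$, Lemma 2 now gives
$$\widehat r_i-\widehat r_t\ge\frac\gamma{\sigma_i^2}-14\alpha\bar\omega\ge\frac{\gamma-14\alpha M}{\sigma_{\max}^2}>0 .$$
So the algorithm removes a terminal vertex, and records its parents exactly and its weights within $\alpha$. The remaining set is again ancestral. ∎

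**Proof of Proposition 1.** Let $(\zeta_1,\zeta_2)$ be Gaussian with correlation $b$ and both variances $1/(1-b^2)$. Let $X_3,X_4$ be independent standard Gaussians, independent of this pair. Put $X_1=X_3+\zeta_1$ and $X_2=X_4+\zeta_2$. Then
$$X_1=X_3+N\big(1/(1-b^2)\big),\qquad X_2=X_4+bX_1-bX_3+N(1),$$
which is a GBN in $\mathcal G(b,\rho)$. The distribution is invariant under simultaneously exchanging $1\leftrightarrow2$ and $3\leftrightarrow4$. The skeleton is not, since it contains $\{2,3\}$ but not $\{1,4\}$. ∎

**Proof of Lemma 4.** Choose one forward copy in each gadget. Equations (4) and (5) then read $\zeta=A\zeta+N$, with independent noise variances in $\{V,1,1/\lambda\}$. Their ratio is at most $V\lambda\le\rho$.

The matrices $A$ and $W$ have boundedly many nonzero entries in each row and column, all of bounded size, and $A^4=W^5=0$. So $I-A$, $I-LW$ and their inverses have bounded operator norm, which bounds the spectrum of $\Sigma$. The same bounds hold if any arcs are deleted, and we choose $\kappa$ to cover that case too.

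Now take a satisfying assignment. In each variable gadget, let the copy of the true literal be forward. In each clause gadget, let the copy of one true literal be forward. Order the nodes as follows, with $h$ before $u$ inside every copy:

1. the forward copies of variable gadgets, then those of clause gadgets;
2. all $z^-$ nodes, the clause clocks, the variable clocks, all $z^+$ nodes, and all $f$ nodes;
3. the backward copies of variable gadgets, then those of clause gadgets.

Both $A$ and $W$ are strictly lower triangular in this order. For (L2), this uses the fact that a forward clause copy belongs to a true literal. By (6), $X$ is a GBN with noise $N$ and weight matrix
$$B=A+L\,(I-A)W .$$
Its degrees, and hence its Markov blankets, are bounded.

It remains to check the weights. The entries of $(I-A)W$ lie in a finite set independent of $\varphi$, $m$ and $L$. Choose $L$ so that every nonzero entry of $L(I-A)W$ has absolute value at least 2. Since $|A_{ij}|\le1$, we have $|B_{ij}|\ge1$ at those positions, and $B_{ij}=A_{ij}$ elsewhere.

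The nonzero entries of $A$ equal $\tau$ or $\tau/\lambda$, both at least $b$, except at three kinds of position. At each of them a mask makes $(I-A)W$ nonzero. Here $s=(e,\pm)$ and $a$ is an end of $e$.

| Position (child, parent) | Mask | Entry of $(I-A)W$ |
|---|---|---|
| $(z_s,h_a)$, forward copy | $h_a\to u_s$ | $-\tau$ |
| $(h_a,z_s)$, backward copy | $z_s\to f_a$ | $-\tau/\lambda$ |
| $(u_s,h_a)$, backward copy | $h_a\to u_s$ | $1$ |

No other term contributes, because no arc joins two of the $h$ and $z$ nodes of the same gadget. Hence every nonzero entry of $B$ has absolute value at least $b$. ∎

**Proof of Lemma 5.** (a) For fixed subsets, the number of arcs is a sum of $\Delta$ independent hypergeometric variables, with total mean $\mu\ge\Delta\beta^2m/4=16m$. The binomial Chernoff bound applies to sampling without replacement [13]. So the sum is below $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-2m}$. Take a union bound over $4^m$ pairs of subsets and $O(|\varphi|)$ links.

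(b) The sites form $9|\varphi|$ classes of size $m$, joined by independent uniform matchings. For $j\le m/2$, the expected number of cycles of length $j$ is at most
$$9|\varphi|\,k_0^j\,m^j(m-j)^{-j}\le9|\varphi|(2k_0)^j .$$
A site that is not tree-like lies within distance $R$ of a cycle of length at most $2R+1$. The expected number of such sites is thus at most $|\varphi|k_1^R$ for an absolute constant $k_1$. With $R=\lfloor\log m/(4\log k_1)\rfloor$, this is at most $m^{3/8}$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 6.** Suppose that no prefix is obstructed. For a gadget $g$, let $T_g$ be the shortest prefix containing half of its clock. Since (O1) fails, (L1) shows that in $T_g$ the $z^-$ columns of $g$ are nearly full, and its $z^+$ and $f$ columns are nearly empty. Similarly, if $x$ occurs in $C$, then the clock of $C$ is nearly full in $T_x$. Hence $T_C\subseteq T_x$.

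Call a literal of $x$ *selected* if all columns of its copy in the gadget of $x$ are nearly full in $T_x$. Since (O2) fails for $T_x$, at most one literal of $x$ is selected.

Since (O2) fails for $T_C$, some copy in the gadget of $C$ has a column that is not nearly empty in $T_C$. Let $x$ be the variable of the corresponding literal. By (L2) and the failure of (O1), all columns of that literal's copy in the gadget of $x$ are nearly full in $T_C$, and therefore in $T_x$. So every clause contains a selected literal, and $\varphi$ is satisfiable. ∎

**Proof of Lemma 7.** The plan is to find many paths of nodes whose conditional covariance matrix is tridiagonal. The inverse of such a matrix has a corner entry that cannot cancel.

*Step 1: change of coordinates.* Let $W'$ be obtained from $W$ by deleting all arcs whose tail lies in $T$. Define $\xi=LW'\xi+\zeta$. Then
$$\xi=X-L(I-LW')^{-1}(W-W')X .$$
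The subtracted term depends only on $X_T$. So $\xi_T=JX_T$ with $J$ unit triangular. A row of $J$ or $J^{-1}$ is supported on one node and its ancestors along arcs, and these are bounded in number. This gives (a). By the proof of Lemma 4, $\operatorname{Cov}(\xi)$ has spectrum in $[1/\kappa,\kappa]$, which gives (b).

*Step 2: independent pieces.* For a gadget edge $e$ with left end $a$ and right end $a'$, put
$$z_{e,a}=(z_{e,+}+z_{e,-})/\sqrt2,\qquad z_{e,a'}=(z_{e,+}-z_{e,-})/\sqrt2 .$$
Rotate the pairs $u^i_{e,\pm}$ in the same way. In these coordinates, the term $(Fh)_s$ in (4) and (5) becomes $\sqrt2h_a$, and $(F^\top z)_a=\sqrt2\sum_{e\ni a}z_{e,a}$. The rotated noises remain independent. So the equations decouple, and the *stars*
$$\big(f_a,\ h^i_a,\ z_{e,a},\ u^i_{e,a}\ :\ e\ni a,\ i\le q\big)$$
are independent across vertices $a$.

Call the stars and the clock variables *pieces*, and locate each star at the site of its vertex. A coordinate $\zeta_v$ depends only on the piece at its own site or, at an edge site, on the two adjacent stars. The variable $\xi_v$ is a weighted sum of $\zeta_{v'}$ over $W'$-paths from $v'$ to $v$. Thus $\xi_v$ depends only on pieces within site distance 5, and $K_{ij}=0$ beyond site distance 10.

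*Step 3: many paths.* A multigraph with at most $2m$ vertices and at least $5m$ edges has a subgraph with minimum degree at least 3 and at least $m$ edges. To see this, repeatedly delete vertices of degree at most 2. Take $\nu_0$ small enough that $2\ell+10\le R$.

In case (O1), let the link go from column $P$ to column $Q$. Consider its arcs between the nodes of $P\setminus T$ and of $Q\cap T$ that lie at tree-like sites. There are at least $8m$ of them by Lemma 5. Pass to a subgraph as above. It has at least $m/\Delta$ vertices $v_0\in Q\cap T$. From each of them start at least $2^\ell$ non-backtracking walks
$$v_0,x_1,v_1,\dots,x_\ell,v_\ell,\qquad v_j\in T,\quad x_j\notin T .$$

In case (O2), call a site of the gadget *bad* if it is not tree-like, or holds a node of a nearly full column outside $T$, or holds a node of a nearly empty column inside $T$. There are at most $57\beta m+\sqrt m$ bad sites. Call a gadget vertex *clean* if it, its incident edges and its neighbors are all not bad. Each bad site spoils at most seven vertices, so at most $m/6$ vertices are unclean. At least $5m$ edges therefore join clean vertices. Pass to a subgraph as above. From each of its at least $m$ edges $e_0$ start at least $2^\ell$ non-backtracking walks
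$$a_0,e_0,a_1,e_1,\dots,a_\ell,e_\ell,a_{\ell+1}.$$
Let $v_j$ be the node $z_{e_j,-}$, which lies in $T$.

In both cases the site of $v_0$ is tree-like. So these walks are paths, and different walks from $v_0$ have different last nodes $v_\ell$. We obtain at least $2^\ell m/\Delta$ pairs $(v_0,v_\ell)$.

*Step 4: a tridiagonal conditional covariance.* Fix one path. Put $\Pi=\{v_0,\dots,v_\ell\}$, and let $\Lambda$ be the set of nodes of $T$ within site distance $R-5$ of $v_0$. All arcs and pieces that determine $\xi_\Lambda$ lie in the tree of radius $R$ around $v_0$. We claim that
$$\Gamma=\operatorname{Cov}(\xi_\Pi\mid\xi_{\Lambda\setminus\Pi})$$
is tridiagonal, with $|\Gamma_{j-1,j}|\ge c_1$ for a constant $c_1>0$.

*Case (O1).* Delete the $2\ell$ path edges from the tree. The sites on the path now lie in distinct components, and the pieces in distinct components are independent.

A $W'$-path that uses a deleted arc ends at some $v_j$, because nodes of $T$ have no outgoing arcs in $W'$. Thus, for $v\notin\Pi$, the variable $\xi_v$ depends only on pieces in its own component. Conditioning on $\xi_{\Lambda\setminus\Pi}$ therefore leaves the components independent. Moreover,
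$$\xi_{v_j}=L\xi_{x_j}+L\xi_{x_{j+1}}+(\text{a function of the component of }v_j),$$
where the terms with $x_0$ and $x_{\ell+1}$ are omitted. So $\Gamma$ is tridiagonal. Since $x_j\notin\Lambda$,
$$\Gamma_{j-1,j}=L^2\operatorname{Var}(\xi_{x_j}\mid\xi_{\Lambda\setminus\Pi})\ge L^2/\kappa .$$

*Case (O2).* Call a node *near* if it lies at some $a_j$ or at an edge incident to some $a_j$. Cleanliness gives two facts.

- A near node $v\in T$ has no incoming arc in $W'$, so $\xi_v=\zeta_v$. Indeed, it is a $z^-$ node or belongs to a copy in a variable gadget. Of these, only the $u$ nodes have incoming arcs, and those come from $h$ nodes in $T$.
- A near node outside $T$ has no $W'$-path to $T$. Indeed, it is a $z^+$ node, an $f$ node, or belongs to a copy in a clause gadget. Its arcs lead only to $f$ nodes or clause $u$ nodes outside $T$, which have no outgoing arcs.

Delete the sites $e_0,\dots,e_\ell$ from the tree. The vertices $a_0,\dots,a_{\ell+1}$ now lie in distinct components. In a variable gadget, replace each near pair $u^i_{e,\pm}$ among the conditioning variables by the rotated pair, which carries the same information.

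By the two facts, no nontrivial $W'$-path ending in $T$ meets a deleted site. So each conditioning variable depends on a single component, and the components stay independent after conditioning. Since
$$\xi_{v_j}=\pm(z_{e_j,a_j}-z_{e_j,a_{j+1}})/\sqrt2,$$
the matrix $\Gamma$ is tridiagonal. Its entry $\Gamma_{j-1,j}$ is $\pm\frac12$ times the conditional covariance of $z_{e_{j-1},a_j}$ and $z_{e_j,a_j}$.

To bound this covariance, let $y=(z_{e,a_j})_{e\ni a_j}\in\mathbb R^6$. In a clause gadget, (4) shows that $y$ has covariance $V(I+2w^2\mathbf 1\mathbf 1^\top)$. Its precision is $\mu I+\chi\mathbf 1\mathbf 1^\top$, where
$$\mu=\frac1V,\qquad\chi=-\frac{2w^2}{V(1+12w^2)}.$$
In a variable gadget, first condition on the $h$ and $u$ coordinates of the star, all of which are among the conditioning variables. Generate one copy by (4) and the other by (5), and integrate out $f_{a_j}$. The conditional precision of $y$ has the same form, with
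$$\mu=1+\tau^2,\qquad\chi=\frac{2w^2}{V^2(\tau^2+\lambda)}.$$

In either case, the two facts show that the remaining conditioning variables involve this star only through the four coordinates of $y$ that are off the path. Conditioning on them adds to the precision a positive semidefinite matrix $U$ supported on those four coordinates. By the Sherman–Morrison formula, the covariance of the two path coordinates is
$$-\frac{\chi\,\mu^{-2}}{1+\chi\,\mathbf 1^\top(\mu I+U)^{-1}\mathbf 1}.$$
Its absolute value is at least $|\chi|\mu^{-2}/(1+6|\chi|/\mu)>0$. This proves the claim.

*Step 5: the corner entry.* Block inversion gives $((K_{\Lambda\Lambda})^{-1})_{\Pi\Pi}=\Gamma^{-1}$. Since $\Gamma$ is tridiagonal and $\Gamma\preceq\kappa I$,
$$|(\Gamma^{-1})_{0,\ell}|=\frac{\prod_{j=1}^\ell|\Gamma_{j-1,j}|}{\det\Gamma}\ge\frac{c_1^\ell}{\kappa^{\ell+1}}.\tag{8}$$
We pass from $K_{\Lambda\Lambda}$ to $K$ by the standard decay argument for inverses of sparse matrices [8]. Expand
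$$K^{-1}=\kappa^{-1}\sum_{t\ge0}(I-K/\kappa)^t,$$
and expand $(K_{\Lambda\Lambda})^{-1}$ likewise. By Step 2, the $(v_0,v_\ell)$ entries of the terms with $10t\le R-5$ agree. So the two inverse entries differ by at most $2\kappa(1-\kappa^{-2})^{(R-5)/10}$, which is $m^{-\Omega(1)}$. For sufficiently small $\nu_0$, this is at most half the right side of (8). Part (c) follows for a suitable constant $c_0$. ∎

**Proof of Theorem 3.** Fix a small constant $0<\nu\le\min(\nu_0,1/2)$, and set
$$m=2|\varphi|^{\lceil4/\nu\rceil},\qquad\ell=\lfloor\nu\log_2m\rfloor,\qquad c=\nu/8 .$$
Then $m\le p\le57m^{1+\nu/4}$. We may assume that $|\varphi|$ is large.

Suppose that $\varphi$ is unsatisfiable and that the conclusions of Lemma 5 hold. Let $\mathsf G'$ be any DAG of in-degree at most $p^c$, and let $\mathcal Q$ be the Gaussian attaining $\mathrm{KL}(\mathcal P_\varphi\|\mathsf G')$. By Lemma 6, a topological order of $\mathsf G'$ has an obstructed prefix $T$. Take $J$ and $K$ from Lemma 7.

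The set $T$ is ancestral in $\mathsf G'$. By (1) and Lemma 7(a), the precision matrix $\Theta$ of $JX_T$ under $\mathcal Q$ is a sum of $|T|$ rank-one matrices, each supported on $O(p^c)$ coordinates. So it has
$$O(p^{1+2c})=o(2^\ell m)$$
nonzero entries. Hence $\Theta$ vanishes on at least $m$ of the pairs in Lemma 7(c).

Let $S$ equal the sign of $K^{-1}$ on those pairs, and zero elsewhere. Each row and column of $S$ has $O(k_0^{2\ell})$ nonzero entries, so $\|S\|_{\mathrm{op}}=O(k_0^{2\ell})$. By duality of the operator and nuclear norms,
$$\|K^{-1}-\Theta\|_*\ge\frac{\langle S,K^{-1}-\Theta\rangle}{\|S\|_{\mathrm{op}}}\ge\frac{m\,c_0^\ell}{O(k_0^{2\ell})}\ge\kappa\,p^{1-C_1\nu}$$
for large $m$, where $C_1$ does not depend on $\nu$. The eigenvalues $\mu_i$ of $K^{1/2}\Theta K^{1/2}$ therefore satisfy $\sum_i|\mu_i-1|\ge p^{1-C_1\nu}$.

Let $\psi(t)=t-\log(1+t)$. This function is convex and increasing on $[0,\infty)$, and $\psi(t)\ge t^2/4$ on $[0,1]$. Also $x-1-\log x\ge\psi(|x-1|)$ for all $x>0$. Data processing and Jensen's inequality give
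$$\mathrm{KL}(\mathcal P_\varphi\|\mathsf G')\ge\frac12\sum_i(\mu_i-1-\log\mu_i)\ge\frac p2\,\psi(p^{-C_1\nu})\ge\frac18p^{1-2C_1\nu}.$$
Choose $\nu<\varepsilon/(4C_1)$. The last quantity then exceeds $3p^{1-\varepsilon}$ for large $p$.

Now suppose that an algorithm as in the theorem exists. Given $\varphi$, construct the covariance matrix of $\mathcal P_\varphi$ and run the algorithm for its polynomial time bound. Accept if it returns a DAG of in-degree at most $p^c$ for which (2), evaluated to additive accuracy 1, is at most $2p^{1-\varepsilon}$.

By Lemma 4, a satisfiable formula is accepted with probability at least $2/3$. By the argument above, an unsatisfiable formula is accepted with probability $o(1)$. Thus NP $\subseteq$ BPP, which implies NP = RP [15]. ∎

## Appendix B. Discussion

### B.1 Computational complexity

Algorithm 1 solves at most $p^2$ regression problems. With the Lasso, each is a convex quadratic program. With ordinary least squares, all of them can be read from $(\widehat\Sigma_{TT})^{-1}$, and rank-one updates give a total of $O(np^2+p^3)$ operations. Least squares by subset search takes $O(np^2)+p^{O(k)}$ operations. For constant $k$, it therefore gives polynomial time and logarithmic sample size with no condition number bound.

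### B.2 Ordering by conditional variances

The *bottom-up rule* repeatedly removes a vertex with the smallest diagonal precision entry. The *top-down rule* repeatedly appends a vertex with the smallest variance given the vertices already chosen.

**Proposition 2.** Both rules return a correct ordering on $\mathcal G(b,\rho)$ when $\rho<1+b^2$. For $0<b\le1$ and $\rho>1+b^2$, there is a six-vertex network in $\mathcal G(b,\rho)$ on which both fail.

*Proof.* Let $\rho<1+b^2$. By Lemma 1, a non-terminal vertex has $\omega_i\ge(1+b^2)/\sigma_{\max}^2>1/\sigma_{\min}^2$, while a terminal vertex has $\omega_i\le1/\sigma_{\min}^2$. For the top-down rule, condition on an ancestral set. A vertex with a parent outside that set has conditional variance at least $(1+b^2)\sigma_{\min}^2>\sigma_{\max}^2$, from its own noise and that of its last such parent. Any other vertex has conditional variance at most $\sigma_{\max}^2$.

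Now let $\rho>1+b^2$, and take two independent components. The first is the chain $1\to2\to3$ with weights $b$ and noise variances $(\rho,\rho,1)$. Here $\Omega_{11}=(1+b^2)/\rho<1=\Omega_{33}$, so the first vertex that the bottom-up rule removes from this chain is not terminal. The second component is
$$X_4=N(\rho),\qquad X_5=X_4+N(1),\qquad X_6=b(X_5-X_4)+N(1).$$
Here $\operatorname{Var}X_6=1+b^2<\rho=\operatorname{Var}X_4$, so the top-down rule places vertex 6 before its parent 4. ∎

By Theorem 2, Algorithm 1 recovers this network whenever $\rho(1-b^2)<1$.
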